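\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Exact Distortion-Power Tradeoffs in Dense Sensor Networks with Path Loss: Gauss-Markov Random Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dense sensor network of Liu and Ulukus, in which $N$ equally spaced sensors with sum power $P(N)$ describe a Gauss-Markov process to a collector node over a cooperative Gaussian multiple access channel. The gains between sensors follow a power law with path-loss exponent $\alpha\ge2$. The minimum distortion was known to be of order $1/\log(NP(N))$ for an intermediate range of powers. For $NP(N)\to\infty$, we show that it is asymptotic to $4\sigma^2T_0/(\pi^2\log(NP(N)))$ if and only if $\log(NP(N))=o(N)$. Here $\sigma^2$ is the diffusion coefficient of the process and $T_0$ is the length of the sensed interval. For $\alpha>2$ and target distortions $D\to0$ with $\log(1/D)=o(\log^{1/3}N)$, we also find the minimum sum power in closed form, up to a factor $1+o(1)$. It equals the power needed by a single $N$-antenna transmitter that observes the whole process. The achievability scheme is separation-based and uses no feedback from the collector node.
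\end{abstract}

\section{Introduction}
A dense sensor network has two handicaps relative to a single large instrument: each node sees one sample of the field, and each node controls one antenna. The nodes can reduce both by talking to each other, but this uses power and interferes with reception at the collector node. In this paper, we determine the asymptotic cost of these handicaps. The field is a Gauss-Markov process on $[0,T_0]$ with autocorrelation $\frac{\sigma^2}{2\eta}e^{-\eta|\tau|}$. It is sampled by $N$ equally spaced sensors with sum power $P(N)$. The gain to the collector node is $h$, and the gain between sensors at distance $d$ is $d^{-\alpha/2}$.

Liu and Ulukus \cite{LU1} formulated this problem. Combining distributed source coding with the antenna sharing method of El Gamal \cite{ElGamal}, they proved that the minimum distortion $D^N$ is $\Theta(1/\log(NP(N)))$ for $P(N)$ between $N^{-\alpha/(\alpha+1)}$ and $e^{N^{1/3}}/N$. In \cite{LU2}, they obtained order-wise results for a larger class of processes, with bounded channel gains, and evaluated the constant in the cut-set lower bound. In both papers the constants of the two bounds differ. Since the distortion depends on the logarithm of the power, such bounds do not determine even the exponent of the power that a given distortion requires. We work in the model of \cite{LU1}, and we determine the power itself.

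Kashyap et al.\ \cite{Kashyap} showed that, at a fixed distortion, the excess rate of distributed coding over centralized coding stays bounded as $N$ grows. A bounded excess rate still multiplies the required power by a constant, so we need an excess that vanishes. Sun and Goyal \cite{Sun} showed that links between sensors can greatly improve distributed scalar quantization. We use such links with block codes, and we pay for them from the same power budget and on the same channel.

Gastpar and Vetterli \cite{GV}, Xie and Kumar \cite{XK} and Kramer, Gastpar and Gupta \cite{KGG} gave relay networks in which the cut-set bound is attained or approached. There, the message originates at one node. Here, the message that ought to be sent depends on the entire field, and no node knows it initially.

Our results are as follows. For $\alpha\ge2$ and $NP(N)\to\infty$,
\begin{align}
D^N\sim\frac{4\sigma^2T_0}{\pi^2\log(NP(N))} \label{first}
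\end{align}
holds if and only if $\log(NP(N))=o(N)$. This range includes the small power region left open in \cite{LU1}. For $\alpha>2$ and $D\to0$ with $\log(1/D)=o(\log^{1/3}N)$, the minimum sum power for distortion $D$ satisfies
\begin{align}
P^N(D)\sim\frac{\sigma^2}{2\pi\eta h^2ND}\exp\left(\frac{4\sigma^2T_0}{\pi^2D}+\frac12-\eta T_0\right). \label{power}
\end{align}
This covers all vanishing distortions that can be reached with power polynomial in $N$. The proofs use the growth of the gains at short distances, and they do not apply to the bounded-gain model of \cite{LU2}.

The scheme has two parts. First, some of the sensors jointly compute the prefilter of the optimal test channel of the field. For relative accuracy $\eps$, neighbors exchange only $O(\log^3(1/\eps))$ nats, however many modes the filter passes. This part draws on rational approximation in the manner of Newman and Stenger \cite{Newman,Stenger}. Rational filters computed by message passing, with or without quantization, also appear in graph signal processing \cite{Isufi,BenSaad}. Second, these exchanges are carried by a weak signal underneath a decode-and-forward beamforming code \cite{XK}, so that they take no channel uses away from the collector node. Proofs not given in the text are in the Appendix.

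\section{System Model}
The process $S(t)$, $0\le t\le T_0$, is zero-mean and Gaussian with autocorrelation function
\[
C(\tau)=\frac{\sigma^2}{2\eta}e^{-\eta|\tau|}.
\]
Sensor $i$, $1\le i\le N$, observes $S(t_i)$, where $t_i=(i-1)\Delta$ and $\Delta=T_0/(N-1)$. The collector is node $0$. The distortion measure is $d(s,\hat s)=T_0^{-1}\int_0^{T_0}(s(t)-\hat s(t))^2dt$. In every channel use, node $i$ transmits $X_i$ and receives
\[
Y_i=\sum_{j\ne i}h_{ji}X_j+Z_i,
\]
where the $Z_i$ are standard Gaussian and independent over nodes and time. For sensors $i\ne j$, we have $h_{ij}=|t_i-t_j|^{-\alpha/2}$ with $\alpha\ge2$, and $h_{i0}=h>0$.

Codes are defined as in \cite{LU2}. A code of length $n$ conveys $n$ independent realizations of $S$ in $n$ channel uses. The input of a sensor is a function of its $n$ samples and its past received signals. The expected sum power of the sensors, averaged over time, is at most $P(N)$. The infimum of the expected average distortion over all codes and all $n$ is $D^N$. The infimum of the sum powers for which $D^N\le D$ is $P^N(D)$.

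Our lower bounds allow arbitrary feedback from the collector node. In our upper bound the collector node is silent and each sensor has power at most $P(N)/N$. The results therefore hold with or without feedback, and also under equal individual power constraints.

Logarithms are natural, $u_+=\max(u,0)$, $\log^+u=(\log u)_+$, and $f\sim g$ means $f/g\to1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The parameters $\sigma,\eta,T_0,h,\alpha$ are fixed.

\section{The Gauss-Markov Process}
The covariance operator of $S$ is the inverse of $\sigma^{-2}(\eta^2-d^2/dt^2)$ with boundary conditions $\phi'(0)=\eta\phi(0)$ and $\phi'(T_0)=-\eta\phi(T_0)$. Its eigenvalues are
\[
\lambda_k=\frac{\sigma^2}{\eta^2+\omega_k^2},\qquad \omega_kT_0=k\pi+2\arctan\frac{\eta}{\omega_k},\quad \omega_k>0,\quad k=0,1,\dots
\]
Hence
\begin{align}
\lambda_k=\frac{\chi}{k^2}\left(1+O(k^{-2})\right),\qquad \chi=\frac{\sigma^2T_0^2}{\pi^2}. \label{eig}
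\end{align}
The distortion-rate function $D_p(R)$ is given by reverse water-filling \cite[Section 4.5]{Berger}: the water level $\theta=\theta(R)$ satisfies
\begin{align}
R=\frac12\sum_k\log^+\frac{\lambda_k}{\theta},\qquad D_p(R)=\frac1{T_0}\sum_k\min(\theta,\lambda_k). \label{water}
\end{align}
We write $R_p(D)$ for the inverse of $D_p$. Its leading term is classical; see, e.g., \cite{LP}. To determine the power, we need it up to an additive $o(1)$.

\begin{Lem}\label{rd}
As $D\to0$,
\begin{align}
2R_p(D)=\frac{4\sigma^2T_0}{\pi^2D}+\log\frac{\sigma^2}{2\pi\eta D}+\frac12-\eta T_0+O(D). \label{expansion}
\end{align}
As $R\to\infty$, $\theta(R)\sim\chi/R^2$. On any interval $[R_0,\infty)$ with $R_0>0$, $D_p(R)=\Theta(R^{-1})$ and $-D_p'(R)=\Theta(R^{-2})$.
\end{Lem}

We also need the Markov property in matrix form. Let $\Sigma$ be the covariance matrix of two or more samples at spacing $\tau$, and let $a=e^{-\eta\tau}$. Then $C(0)(1-a^2)\Sigma^{-1}$ is tridiagonal, with diagonal $(1,1+a^2,\dots,1+a^2,1)$ and off-diagonal entries $-a$. With $\mathcal E(v)=\sum_m(v_{m+1}-v_m)^2$, it follows that
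\begin{align}
a\,\mathcal E(v)\le C(0)(1-a^2)\,v^T\Sigma^{-1}v\le4\|v\|^2. \label{markov}
\end{align}

\section{Lower Bounds on the Minimum Achievable Distortion}
\subsection{The Cut-Set Bound}
Let
\[
C_u^N=\frac12\log\left(1+h^2NP(N)\right).
\]
In each channel use, $EY_0^2\le1+h^2N\sum_{i=1}^NEX_i^2$. Also, the differential entropy of $Y_0$, given the source and the past outputs, is at least that of $Z_0$. By Jensen's inequality, $I(S^n;Y_0^n)\le nC_u^N$ for every code. This gives the bound of \cite{LU1},
\begin{align}
D^N\ge D_p(C_u^N). \label{cutset}
\end{align}
The resulting lower bound in (\ref{first}) is contained in \cite[Theorem 2]{LU2}.

\subsection{The Effect of Sampling}
The bound (\ref{cutset}) ignores the fact that only $N$ samples are taken. The next theorem shows that this matters as soon as the rate is proportional to $N$. Kipnis, Goldsmith and Eldar \cite{Kipnis} computed the corresponding loss for the sampled Wiener process.

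\begin{Theo}\label{sampling}
For every $b\in(0,1]$ there is $c_b>0$ such that, for all large $N$ and every power with $C_u^N\ge bN$,
\[
D^N\ge(1+c_b)D_p(C_u^N).
\]
\end{Theo}

Thus (\ref{cutset}) can be asymptotically tight only if $C_u^N=o(N)$. We now turn to that range.

\section{An Upper Bound on the Minimum Achievable Distortion}
We first construct a source code that needs noiseless links of low rate between certain sensors. We then show that the wireless channel supplies these links together with a sum rate close to $C_u^N$.

\subsection{Source Coding with Local Exchanges}\label{secsource}
Fix $R_0>0$, and let $R\ge R_0$. In this subsection and its proofs, $c$ denotes positive constants that depend only on $\sigma,\eta,T_0,R_0$, and $\eps>0$ is smaller than a constant $\eps_0$ of the same kind. Put
\begin{align}
g=\left\lfloor\frac{\eps^2(N-1)}{R}\right\rfloor,\qquad M=\left\lceil\frac{N-1}{g}\right\rceil, \label{gM}
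\end{align}
where we assume that $g\ge1$. Then $R/\eps^2\le M\le3R/\eps^2$. For $1\le m\le M$, we call sensor $1+(m-1)g$ the $m$th \emph{anchor}. Only the samples $s=(s_1,\dots,s_M)$ of the anchors are used.

Let $\Sigma$ be the covariance matrix of $s$. Let $\bar D$ be the distortion-rate function of $s$ for the distortion $M^{-1}\|s-\hat s\|^2$, with rate measured per vector, and let $\vartheta$ be its water level at rate $R$. Define
\[
x=s/\sqrt\vartheta,\qquad J=\vartheta\Sigma^{-1}.
\]
The matrix $J$ is tridiagonal, and $x$ has covariance $J^{-1}$. In terms of the eigenvalues $\tau_k$ of $J$,
\begin{align}
R=\frac12\sum_k\log^+\frac1{\tau_k},\qquad \bar D(R)=\frac{\vartheta}{M}\sum_k\min\left(1,\frac1{\tau_k}\right). \label{discrete}
\end{align}
Let $\bar S(t)$ equal $s_m$ on the $m$th of $M$ equal subintervals of $[0,T_0]$.

\begin{Lem}\label{disc}
We have $Ed(S,\bar S)\le c\eps^2/R$, and
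\[
\sqrt{\bar D(R)}\le\sqrt{D_p(R)}+\frac{c\eps}{\sqrt R},\qquad \vartheta\le\frac{cM}{R^2},\qquad \|J\|\le c\vartheta M\le c\eps^{-4}.
\]
\end{Lem}

The optimal test channel for $s$ adds white noise of unit variance to the filtered vector
\[
V=f(J)x,\qquad f(\tau)=\sqrt{(1-\tau)_+}.
\]
Because the noise is white, separate encoders can realize this test channel, provided that anchor $m$ knows $V_m$. However, $V_m$ depends on all the samples. We write $V=x-f_1(J)Jx$, where $f_1(\tau)=(1-f(\tau))/\tau$, and approximate $f_1$ by a rational function.

\begin{Lem}\label{rational}
For every integer $\ell\ge1$ there are complex numbers $\kappa_j$, $|j|\le\ell^2$, with $|\kappa_j|\le e^{\ell}$, such that
\[
\sup_{\tau>0}\Bigg|f_1(\tau)-\re\sum_{|j|\le\ell^2}\frac{\kappa_j}{\tau-z_j}\Bigg|\le ce^{-\ell/2},\qquad z_j=1-\ii e^{j/\ell}.
\]
\end{Lem}

Each term requires the solution of one tridiagonal system. The anchors can solve it by passing one rounded number from left to right and another from right to left. This gives the following lemma.

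\begin{Lem}\label{protocol}
There is a protocol for a single realization of $s$, using private randomness and finitely many discrete messages between adjacent anchors, after which anchor $m$ knows a finite-valued variable $\hat V_m$, and
\[
E\|\hat V-V\|^2\le\eps^2R.
\]
All messages have finite entropy. On each directed link, their conditional entropies, given the discrete variables already known to the receiver, sum to at most $c\log^3(1/\eps)$.
\end{Lem}

We then apply Berger-Tung coding to $\hat V$ in place of the raw samples.

\begin{Theo}\label{source}
There is a constant $c_1$, depending only on $\sigma,\eta,T_0,R_0$, with the following property. Let $R\ge R_0$, $\eps\le\eps_0$ and $g\ge1$. Suppose that adjacent anchors are joined in both directions by noiseless links of rate $c_1\log^3(1/\eps)$. Then the distortion $(1+c_1\eps)D_p(R)$ is achievable with sum rate $(1+2\eps)R$ from the anchors to the collector node.

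Such codes exist for all large block lengths. The number of messages does not depend on the block length, and each realization is reconstructed by a member of a fixed finite set of step functions.
\end{Theo}

\subsection{Channel Coding}
We use the sliding-window decode-and-forward code of Xie and Kumar \cite{XK}, in the following form. There are stations $1,\dots,K+1$, and station $1$ holds messages $\mu_1,\dots,\mu_B$ of rate $r$. Transmission takes $B+K-1$ blocks, and $\mu_b=1$ for indices $b$ outside $\{1,\dots,B\}$. For every block $b$ and every \emph{layer} $j\in\{1,\dots,K\}$, an independent codebook with i.i.d.\ standard Gaussian entries is drawn. In block $b$, layer $j$ is the codeword of $\mu_{b-j+1}$, and only stations with index at most $j$ transmit multiples of it.

\begin{Lem}\label{relay}
Suppose that station $k$ receives layer $j$ with amplitude $a_{kj}$, in i.i.d.\ Gaussian noise of variance at most $\nu_k$ that is independent of the codebooks. If
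\[
r<\frac12\log\Big(1+\frac1{\nu_k}\sum_{j<k}a_{kj}^2\Big),\qquad k=2,\dots,K+1,
\]
then every station decodes every message in time to transmit it, with error probability tending to zero as the block length grows.
\end{Lem}

We superimpose two such codes on different time scales. The stronger code spreads a message to all sensors and beamforms it to the collector node. The weaker code links adjacent anchors, and each of its blocks lasts for a complete run of the stronger code. Every sensor can thus remove the stronger code before it has to make a decision about the weaker one. Let
\[
\beta_N=h^2N^2\Delta^\alpha=\Theta(N^{2-\alpha}).
\]

\begin{Theo}\label{channel}
Let $\alpha\ge2$, let the anchors be $g$ sensors apart, and let $1\le\rho\le g$. Suppose that
\[
C_a^N=C_u^N-\frac12\log(1+6\beta_N\rho)>0.
\]
Then the following are simultaneously achievable: any rates from the anchors to the collector node with sum less than $C_a^N$, and any rate less than $\frac18\log(1+\rho/5)$ in each direction between every two adjacent anchors. The codes are random, their error probability vanishes uniformly over the messages, and no sensor ever exceeds average power $P(N)/N$.
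\end{Theo}

\subsection{The Combined Scheme}
Choosing $\rho$ just large enough to carry the exchanges of Theorem \ref{source} gives our upper bound.

\begin{Theo}\label{upper}
Let $NP(N)$ be bounded away from zero, with $\log(NP(N))=o(N)$. There is $c_0>0$ such that the following holds with $\eps_N=\exp\big(-c_0\log^{1/3}(N/C_u^N)\big)$. If $\alpha>2$, then
\begin{align}
D^N\le(1+O(\eps_N))\,D_p(C_u^N). \label{up1}
\end{align}
If $\alpha=2$ and $NP(N)\to\infty$, then
\begin{align}
D^N\le\left(1+O\Big(\eps_N+\frac{\log^3C_u^N}{C_u^N}\Big)\right)D_p(C_u^N). \label{up2}
\end{align}
\end{Theo}

\section{Comparison of the Lower and Upper Bounds}
Together with Lemma \ref{rd}, the bounds of the last two sections give the main result.

\begin{Theo}\label{main}
(a) Let $\alpha\ge2$ and $NP(N)\to\infty$. Then (\ref{first}) holds if and only if $\log(NP(N))=o(N)$.

(b) Let $\alpha>2$ and $L=\log(h^2NP(N))\to\infty$, with $\log L=o(\log^{1/3}N)$. Then
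\[
D^N=\frac{4\sigma^2T_0/\pi^2}{L-\log L+\log\frac{8\eta T_0}{\pi}+\eta T_0-\frac12+o(1)}.
\]

(c) Let $\alpha>2$, and let $D=D(N)$ satisfy $\limsup D<C(0)$ and $|\log D|=o(\log^{1/3}N)$. Then
\[
P^N(D)\sim\frac{e^{2R_p(D)}-1}{h^2N}.
\]
If in addition $D\to0$, then (\ref{power}) holds.
\end{Theo}

We now go through the five power regions of \cite{LU1}.

In the \emph{medium} region, between $N^{-\alpha/(\alpha+1)}$ and $e^{N^{1/3}}/N$, part (a) replaces the order-wise result of \cite{LU1} by an asymptotic equality. A constant sum power gives $D^N\sim4\sigma^2T_0/(\pi^2\log N)$, and a constant power per sensor gives half of this. For $\alpha>2$, part (b) applies to both cases.

The gain is not due to channel coding alone. In the dense limit, the source code of \cite{LU1} has rate $\frac12\sum_k\log(1+\lambda_k/\theta')$ and distortion $T_0^{-1}\sum_k\lambda_k\theta'/(\lambda_k+\theta')$. By (\ref{eig}), their product tends to $\sigma^2T_0/4$ as $\theta'\to0$, whereas $RD_p(R)\to2\sigma^2T_0/\pi^2$. Even at the full rate $C_u^N$, that code loses a factor $\pi^2/8$ in distortion, which amounts to raising $NP(N)$ to the power $\pi^2/8$.

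In the \emph{small} region, where $NP(N)\to\infty$ but $P(N)$ is below $N^{-\alpha/(\alpha+1)}$, the upper bound of \cite{LU1} does not tend to zero, and the tightness of the lower bound was posed as an open problem. By part (a), the lower bound is tight, including its constant.

In the \emph{very small} region, suppose that $h^2NP(N)\to\gamma\in(0,\infty)$. For $\alpha>2$, (\ref{cutset}) and (\ref{up1}) give $D^N\to D_p(\frac12\log(1+\gamma))$.

In the \emph{large} region, (\ref{first}) holds for all subexponential powers. For exponential and larger powers, including the \emph{very large} region, it fails by Theorem \ref{sampling}. We do not determine the constant there.

\section{Conclusion}
For a Gauss-Markov process and the path-loss model of \cite{LU1} with $\alpha\ge2$, a separation-based scheme attains the cut-set distortion asymptotically whenever $NP(N)$ tends to infinity subexponentially. No scheme does so at exponential power. For $\alpha>2$ and the distortions in Theorem \ref{main}(c), the fraction of the power spent on cooperation vanishes. The minimum power up to a factor $1+o(1)$ is not determined here for $\alpha=2$ or for smaller distortions.

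\appendices
\section{Proof of Lemma \ref{rd}}
We first evaluate $\Pi=\lambda_0\prod_{k\ge1}(k^2\lambda_k/\chi)$, which converges by (\ref{eig}), from the classical Fredholm determinant of the process. Let $\nu^2=\eta^2+\sigma^2z$, and let $y''=\nu^2y$ with $y(0)=1$ and $y'(0)=\eta$. The function
\[
\Psi(z)=e^{-\eta T_0}\frac{y'(T_0)+\eta y(T_0)}{2\eta}=e^{-\eta T_0}\left(\cosh\nu T_0+\frac{\nu^2+\eta^2}{2\eta\nu}\sinh\nu T_0\right)
\]
is entire of order $1/2$, and $\Psi(0)=1$. It is the characteristic function of a regular Sturm-Liouville problem with separated boundary conditions, so its zeros are simple and equal to $-1/\lambda_k$. By Hadamard's theorem, $\Psi(z)=\prod_{k\ge0}(1+z\lambda_k)$. Divide by
\[
z\prod_{k\ge1}\Big(1+\frac{z\chi}{k^2}\Big)=\frac{\sqrt z\,\sinh(\sigma T_0\sqrt z)}{\sigma T_0}
\]
and let $z\to+\infty$. The ratio of the $k$th factors lies between $1$ and $k^2\lambda_k/\chi$, so the limit may be taken factor by factor. We obtain $\Pi=\sigma^2T_0e^{-\eta T_0}/(2\eta)$.

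Now put $\theta=\chi/K^2$ with $K\to\infty$, and let $n=\lfloor K\rfloor$. By (\ref{eig}), $\lambda_k-\theta$ has the sign of $K-k$ unless $|k-K|\le1$, in which case $\lambda_k/\theta=1+O(1/K)$. Stirling's formula gives $\log(K^n/n!)=K-\frac12\log(2\pi K)+O(1/K)$. Therefore (\ref{water}) yields
\begin{align*}
2R&=\log\frac\Pi\theta+2\log\frac{K^n}{n!}+O(K^{-1})=2K+\log\frac{\pi K}{4\eta T_0}-\eta T_0+O(K^{-1}),\\
\frac{T_0D}{\chi}&=\frac{n+1}{K^2}+\frac1{n+1/2}+O(K^{-3})=\frac2K+\frac1{2K^2}+O(K^{-3}).
\end{align*}
The second line gives $2K=4\sigma^2T_0/(\pi^2D)+\frac12+O(D)$. Substitution in the first line proves (\ref{expansion}). The remaining claims follow from $R\sim K$, the identity $D_p'(R)=-2\theta(R)/T_0$, and the continuity and positivity of $D_p$ and $\theta$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{sampling}}
Let $\tilde S$ be the conditional mean of $S$ given all $N$ samples, and let $\tilde\lambda_0\ge\tilde\lambda_1\ge\cdots$ be the eigenvalues of its covariance operator. The process $S-\tilde S$ is independent of the samples and of the reconstruction. Hence $\tilde\lambda_k\le\lambda_k$, and the rate-distortion converse for $\tilde S$ gives
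\[
T_0D^N\ge\sum_k\lambda_k-\max\Big\{\sum_k\tilde\lambda_k(1-e^{-2r_k}):r_k\ge0,\ \sum_kr_k\le C_u^N\Big\}.
\]
Let $\theta=\theta(C_u^N)$ and $\psi(\lambda)=\max_{r\ge0}[\lambda(1-e^{-2r})-2\theta r]$, so that $\psi'(\lambda)=(1-\theta/\lambda)_+$. The maximum in the last display is at most $2\theta C_u^N+\sum_k\psi(\tilde\lambda_k)$. By (\ref{water}), $T_0D_p(C_u^N)=\sum_k\lambda_k-2\theta C_u^N-\sum_k\psi(\lambda_k)$. Thus
\begin{align}
T_0\left(D^N-D_p(C_u^N)\right)\ge\sum_k\big(\psi(\lambda_k)-\psi(\tilde\lambda_k)\big), \label{gap}
\end{align}
and all terms on the right are nonnegative.

On $[t_i,t_{i+1}]$, $\tilde S(t)$ combines the two end samples with weights $\sinh(\eta(t_{i+1}-t))/\sinh(\eta\Delta)$ and $\sinh(\eta(t-t_i))/\sinh(\eta\Delta)$. These differ from the weights of linear interpolation by $O(\Delta^2)$. The squared $L^2$ norm of the interpolant of $v\in\mathbb R^N$ therefore satisfies
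\[
Q(v)\le\Delta\left((1+o(1))\|v\|^2-\mathcal E(v)/6\right).
\]
If $\Sigma_N$ is the covariance matrix of all the samples, then (\ref{markov}) gives $v^T\Sigma_N^{-1}v\ge(1-o(1))\mathcal E(v)/(\sigma^2\Delta)$. The numbers $\tilde\lambda_k$, $k<N$, are the min-max values of $Q(v)/(v^T\Sigma_N^{-1}v)$. The form $\mathcal E$ has eigenvalues $4\sin^2(\xi_k/2)$, where $\xi_k=\pi k/N$. Hence, uniformly for $bN/4\le k\le bN/3$,
\[
\tilde\lambda_k\le\sigma^2\Delta^2\left(\frac1{4\sin^2(\xi_k/2)}-\frac16+o(1)\right),\qquad \lambda_k=\sigma^2\Delta^2\left(\frac1{\xi_k^2}+o(1)\right).
\]
The function $1/(4\sin^2(\xi/2))-\xi^{-2}=\sum_{j\ne0}(\xi-2\pi j)^{-2}$ increases on $(0,\pi/3]$ to $1-9/\pi^2<1/10$. So, for these $k$ and large $N$, both $\lambda_k-\tilde\lambda_k$ and $\lambda_k/2$ are at least $\sigma^2\Delta^2/20$.

Since $k\le C_u^N/3$, Lemma \ref{rd} gives $\lambda_k\ge4\theta$, so that $\psi'\ge1/2$ on $[\lambda_k/2,\lambda_k]$. Each such $k$ contributes at least $\sigma^2\Delta^2/40$ to (\ref{gap}), and there are at least $bN/12-1$ of them. The gap is thus at least a positive multiple of $1/N$, while $D_p(C_u^N)\le D_p(bN)=O(1/N)$. \hfill$\blacksquare$

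\section{Proofs for the Source Code}
\subsection{Proof of Lemma \ref{disc}}
By (\ref{gM}), $T_0/M\le g\Delta<T_0/(M-1)$, so anchor $m$ lies in the $m$th subinterval. Since $E(S(t)-S(t'))^2\le\sigma^2|t-t'|$, we get $Ed(S,\bar S)\le\sigma^2T_0/M\le c\eps^2/R$.

A test channel for $S$, followed by projection onto the step functions, is a test channel for $s$ of no larger rate. By the triangle inequality, for every $R'$,
\[
\sqrt{\bar D(R')}\le\sqrt{D_p(R')}+\sigma\sqrt{T_0/M}.
\]
Taking $R'=R$ gives the bound on $\bar D(R)$, and taking $R'=R/2$ gives $\bar D(R/2)\le c/R$. The function $\bar D$ is convex with $\bar D'(R)=-2\vartheta/M$, so $\vartheta R/M\le\bar D(R/2)\le c/R$. Finally, (\ref{markov}) with $a=e^{-\eta g\Delta}$ and $1-a^2\ge c/M$ gives $\|J\|\le c\vartheta M\le cM^2/R^2\le c\eps^{-4}$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{rational}}
Let $u=1-\tau$ and
\[
\Phi(y)=\frac{e^{\ii\pi/4}}{\pi}\,\frac{e^{3y/2}}{(e^y+\ii)(e^y+\ii u)}.
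\]
We use $\int_0^\infty\frac{\sqrt t\,dt}{(t+a)(t+b)}=\frac{\pi}{\sqrt a+\sqrt b}$, with principal roots, for $a=\ii$ and $b=\ii u$. It shows that $\int_{\mathbb R}\Phi$ equals $1/(1+\sqrt u)$ for $u\ge0$, and $1/(1-\ii\sqrt{-u})$ for $u<0$. In both cases the real part is $f_1(\tau)$.

If $|\arg w|\le\pi/4$ and $v$ is real, then $|w+\ii v|\ge\max(|w|,|v|)/\sqrt2$. Hence, for every $u$, $\Phi$ is analytic on the strip $|\im y|\le\pi/4$, and $|\Phi(y)|\le e^{-|\re y|/2}$ there.

We apply the following bound \cite[Theorem 5.1]{TW}. Suppose that a function is analytic for $|\im y|<a$, tends to zero uniformly at infinity in this strip, and has $L^1$ norm at most $B$ on each horizontal line in it. Then the trapezoidal rule on $\mathbb R$ with step $1/\ell$ has error at most $2B/(e^{2\pi a\ell}-1)$. With $a=\pi/4$ and $B=4$, and after discarding the terms with $|j|>\ell^2$, we get
\[
\Bigg|\int_{\mathbb R}\Phi-\frac1\ell\sum_{|j|\le\ell^2}\Phi(j/\ell)\Bigg|\le\frac8{e^{\pi^2\ell/2}-1}+4e^{-\ell/2}.
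\]
Since $e^{j/\ell}+\ii u=-\ii(\tau-z_j)$, we have $\ell^{-1}\Phi(j/\ell)=\kappa_j/(\tau-z_j)$, where $\kappa_j$ does not depend on $\tau$ and $|\kappa_j|\le e^{j/(2\ell)}\le e^\ell$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{protocol}}
Let $\ell=\lceil9\log(1/\eps)\rceil$, $\Lambda=e^\ell$ and $\delta=\Lambda^{-8}$. For small $\eps_0$, we have $\Lambda\ge2$ and, by Lemma \ref{disc}, $\|J\|\le\Lambda$. For a complex random vector $v$, put $\langle v\rangle=\|Evv^*\|^{1/2}$. This is a norm, with $\langle Av\rangle\le\|A\|\langle v\rangle$ and $E|v_m|^2\le\langle v\rangle^2$.

Let $[\,\cdot\,]_\delta$ denote unbiased random rounding to one of the two nearest multiples of $\delta$, applied separately to real and imaginary parts, with fresh randomness each time. A rounding error has mean zero given the source and all earlier roundings. Distinct errors are therefore uncorrelated, and any vector $e$ of distinct errors has $\langle e\rangle\le\delta$.

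\emph{Step 1: computing $Jx$.} Anchor $m$ sends $\check s_m=[s_m]_{\delta/\sqrt M}$ to its neighbors. It can then compute the $m$th entry of $b=J\check s/\sqrt\vartheta$. We have $\langle Jx\rangle=\|J\|^{1/2}$ and, by Lemma \ref{disc},
\[
\langle b-Jx\rangle\le\frac{\|J\|\delta}{\sqrt{\vartheta M}}\le c\|J\|^{1/2}\delta\le\Lambda\delta.
\]

\emph{Step 2: solving the tridiagonal systems.} The following is done for each $z=z_j$. Factor $J-zI=FG$, where $F$ is lower bidiagonal with unit diagonal and $G$ is upper bidiagonal. Explicitly, $G_{11}=J_{11}-z$ and
\[
G_{mm}=J_{mm}-z-\frac{J_{m,m-1}^2}{G_{m-1,m-1}},\qquad G_{m,m+1}=J_{m,m+1},\qquad F_{m,m-1}=\frac{J_{m,m-1}}{G_{m-1,m-1}}.
\]
The map $w\mapsto-1/w$ preserves the upper half-plane, so $\im G_{mm}\ge-\im z\ge1/\Lambda$ by induction. Let $G_0$ be the diagonal part of $G$. Since $|z|\le2\Lambda$ and $J$ is real symmetric,
\[
\|F\|\le2\Lambda^2,\qquad \|G_0\|\le\|G\|\le4\Lambda+\Lambda^3\le2\Lambda^3,\qquad \|(J-zI)^{-1}\|\le\Lambda.
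\]
For $m=1,\dots,M$, anchor $m$ computes $y_m$ and sends it to the right. Then, for $m=M,\dots,1$, it computes $w_m$ and sends it to the left. Here
\[
y_m=\left[b_m-F_{m,m-1}y_{m-1}\right]_\delta,\qquad w_m=\left[\frac{y_m-G_{m,m+1}w_{m+1}}{G_{mm}}\right]_\delta,
\]
and terms with indices out of range are zero. If $e$ and $e'$ are the rounding errors of the two sweeps, then $Fy=b+e$ and $Gw=y+G_0e'$. So $(J-zI)w=b+e+FG_0e'$, and
\begin{align}
\left\langle w-(J-zI)^{-1}Jx\right\rangle\le\Lambda\left(\Lambda\delta+\delta+4\Lambda^5\delta\right)\le5\Lambda^{-2}. \label{solve}
\end{align}
It follows that $\langle w\rangle\le2\Lambda^2$ and $\langle y\rangle=\langle Gw-G_0e'\rangle\le5\Lambda^5$.

\emph{Step 3: the output.} Write $w^{(j)}$ for the vector obtained with $z=z_j$. Anchor $m$ forms $V_m'=x_m-\re\sum_j\kappa_jw_m^{(j)}$. By Lemma \ref{rational}, (\ref{solve}) and $\Lambda\ge\eps^{-9}$,
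\[
\left(E(V_m'-V_m)^2\right)^{1/2}\le c\Lambda^{-1/2}\|J\|^{1/2}+5(2\ell^2+1)\Lambda^{-1}\le c\eps^{5/2}.
\]
Hence $E\|V'-V\|^2\le cM\eps^5\le c\eps^3R<\eps^2R$. A sufficiently fine finite quantization $\hat V_m$ of each $V_m'$ preserves this inequality.

\emph{Step 4: the entropies.} An integer-valued variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$. The real and imaginary parts of $y_m/\delta$ and $w_m/\delta$ are integers with second moment at most $25\Lambda^{26}$. Each message of Step 2 thus has entropy at most $c\ell$, and each directed link carries $2\ell^2+1$ of them.

In Step 1, $\check s_m$ has finite entropy by the same bound. Since $E(s_{m+1}-s_m)^2\le c/M$, the integer $\sqrt M(\check s_{m+1}-\check s_m)/\delta$ has second moment at most $c\delta^{-2}$. So $H(\check s_m|\check s_{m\pm1})\le c\ell$. The total on each directed link is at most $c\ell^3$. \hfill$\blacksquare$

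\subsection{Proof of Theorem \ref{source}}
Run the protocol of Lemma \ref{protocol} independently on each realization in a block. By the Slepian-Wolf theorem, which holds for countable alphabets with finite entropy \cite{Cover}, each block of messages can be conveyed with vanishing error probability at any rate above its conditional entropy. Links of rate $c_1\log^3(1/\eps)$ therefore suffice.

Let $W$ be a standard Gaussian vector independent of everything else, and let $A=f(J)$, so that $\|A\|\le1$. Let $\Gamma$ be the covariance matrix of $V+W$. Along an eigenvector of $J$ with eigenvalue $\tau<1$, $V+W$ has variance $1/\tau$, and $x-A(V+W)$ has variance $\tau+(1-\tau)=1$. For $\tau\ge1$, these variances are $1$ and $1/\tau$. By (\ref{discrete}),
\[
\frac12\log\det\Gamma=R,\qquad \frac\vartheta ME\|x-A(V+W)\|^2=\bar D(R).
\]
Moreover, $v:=EV^T\Gamma^{-1}V=M-\operatorname{tr}\Gamma^{-1}=\sum_k(1-\tau_k)_+\le2R$.

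We use the test channel $U=\hat V+W$. The differential entropy of $U$ is at most its cross entropy with $\mathcal N(0,\Gamma)$. Since $\|\Gamma^{-1}\|\le1$,
\begin{align}
I(\hat V;U)\le R+\frac12\left(E\hat V^T\Gamma^{-1}\hat V-v\right)\le R+\frac12\left((\sqrt v+\eps\sqrt R)^2-v\right)<(1+2\eps)R. \label{rate}
\end{align}
Let $\hat S$ be the step function with values $\sqrt\vartheta AU$. By the triangle inequality and Lemmas \ref{disc} and \ref{protocol},
\[
\sqrt{Ed(S,\hat S)}\le\sqrt{Ed(S,\bar S)}+\sqrt{\bar D(R)}+\sqrt{\vartheta\eps^2R/M}\le\sqrt{D_p(R)}+\frac{c\eps}{\sqrt R}.
\]
By Lemma \ref{rd}, $Ed(S,\hat S)\le(1+c\eps)D_p(R)$. Now replace each $U_m$ by a fine finite quantization. This does not increase $I(\hat V;U)$, and it changes the distortion arbitrarily little.

We finish with the Berger-Tung theorem \cite{BT,Tung}; see \cite[Theorem 1]{Chen} for many encoders. Its statement is as follows. Let $\hat V$ be a memoryless vector source on a finite alphabet, and let the finite-valued $U_m$ be obtained from the $\hat V_m$ through independent channels. Let $\varphi(U)$ be a reconstruction and $d'$ a bounded distortion measure. Then separate encoders achieve any distortion above $Ed'(\hat V,\varphi(U))$ with any sum rate above $I(\hat V;U)$.

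We take $d'(\hat v,\hat s)=E[d(S,\hat s)\mid\hat V=\hat v]$, which is bounded on the finite alphabets in use. The pairs $(S,\hat V)$ are i.i.d.\ over the block, and the code depends only on the values of $\hat V$. Its expected distortion is therefore the same under $d$ and $d'$. Slepian-Wolf errors add a vanishing amount, by the Cauchy-Schwarz inequality and the boundedness of the reconstructions. With (\ref{rate}), this proves the theorem. \hfill$\blacksquare$

\section{Proofs for the Channel Code}
In what follows we analyze each decision in the ideal system, in which all transmissions and cancellations use the true messages. The actual system agrees with the ideal one until the first error, so a union bound over the finitely many decisions suffices.

\subsection{Proof of Lemma \ref{relay}}
We include the argument of \cite{XK} for completeness. Station $k$ decodes $\mu_b$ at the end of block $b+k-2$. This is in time, because layers $j\ge k$ carry $\mu_b$ no earlier than block $b+k-1$.

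For $j<k$, layer $j$ carries $\mu_b$ in block $b+j-1$. In that block, the layers $i>j$ carry earlier messages and are subtracted. The layers $i<j$ are i.i.d.\ Gaussian and independent of the codebooks that carry $\mu_b$. Station $k$ therefore observes a Gaussian random code for $\mu_b$ through $k-1$ independent parallel Gaussian channels. Their mutual informations sum to at least
\[
\sum_{j<k}\frac12\log\Bigg(1+\frac{a_{kj}^2}{\nu_k+\sum_{i<j}a_{ki}^2}\Bigg)=\frac12\log\Big(1+\frac1{\nu_k}\sum_{j<k}a_{kj}^2\Big)>r.
\]
The random coding theorem completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{channel}}
Define $\gamma>0$ by $C_a^N=\frac12\log(1+\gamma)$. Each sensor sends the sum of at most three independent Gaussian signals, with powers
\[
p_1=\rho\Delta^\alpha,\qquad p_2=5\rho\gamma\Delta^\alpha,\qquad p_3=\frac{\gamma(1+h^2Np_1)}{h^2N^2}.
\]
The first belongs to the weak code and the other two to the strong code. All codebooks are independent. We have
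\[
h^2N^2(p_1+p_2+p_3)=\gamma+\beta_N\rho\left(1+5\gamma+\frac\gamma N\right)<\gamma+6\beta_N\rho(1+\gamma)=h^2NP(N).
\]
Thus $p_1+p_2+p_3<P(N)/N$. A sensor that is about to exceed its energy budget falls silent. We count this as an error, whose probability vanishes by the law of large numbers.

\emph{The strong code.} A \emph{frame} is one run of the code of Lemma \ref{relay} with $K=N$, and it serves one anchor. Stations $1,\dots,N$ are the sensors in order of distance from that anchor, and station $N+1$ is the collector node. Layer $j<N$ is sent by station $j$ alone, with power $p_2$. Layer $N$ is sent by all the sensors, each with power $p_3$.

During a frame, each sensor sends at most one fresh codeword of the weak code, which lasts the whole frame. For any values of the messages, these codewords are i.i.d.\ Gaussian and independent of the strong codebooks, and we treat them as noise. The total noise variance at a sensor is at most $1+2\rho\sum_{k\ge1}k^{-\alpha}\le5\rho$. At the collector node it is at most $1+h^2Np_1$.

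Every sensor other than station $1$ is adjacent to an earlier station, whose layer it receives with power $p_2\Delta^{-\alpha}=5\rho\gamma$. The collector node receives layer $N$ with power $h^2N^2p_3=\gamma(1+h^2Np_1)$. Lemma \ref{relay} thus applies for every $r<C_a^N$, and the frame has rate $rB/(B+N-1)$. At the end of the frame, every sensor knows all the strong codewords of that frame and subtracts them from its received signal.

\emph{The weak code.} Segment $m$ consists of the $g+1$ sensors from anchor $m$ to anchor $m+1$. There are four phases, one for each parity of $m$ and each direction. In a phase, every segment of the given parity runs the code of Lemma \ref{relay} with $K=g$, with its sensors ordered in the given direction. Each block of this code is one frame, and layer $j$ is sent by station $j$ alone, with power $p_1$. Decisions are made only at the ends of frames, when the strong code has been subtracted.

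Each station after the first receives the layer of its predecessor with power $\rho$. Sensors in other active segments are at least $g$ positions away and use independent codebooks. The noise variance is therefore at most
\[
1+2\rho\sum_{k\ge g}k^{-2}\le1+\frac{4\rho}{g}\le5.
\]
Lemma \ref{relay} applies for every $r<\frac12\log(1+\rho/5)$. Over the four phases, each directed link has rate $rB/(4(B+g-1))$.

The whole code consists of $4(B+g-1)$ frames, which we assign to the anchors in proportion to their rates. First take $B$ so large that the rounding in this assignment and the factors $B/(B+N-1)$ and $B/(B+g-1)$ are absorbed by the strict rate inequalities. Then let the block length of the strong code grow. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{upper} and \ref{main}}
\subsection{Proof of Theorem \ref{upper}}
Choose $R_0>0$ with $C_u^N\ge2R_0$ for all $N$. For $\eps\le\eps_0$, put
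\[
\rho=5\exp\left(8c_1\log^3\frac1\eps\right),\qquad R=\frac{C_u^N-\frac12\log(1+6\beta_N\rho)}{1+3\eps}.
\]
We first show that
\begin{align}
D^N\le(1+c_1\eps)D_p(R)\quad\text{if}\quad R\ge R_0\ \text{ and }\ \eps^2(N-1)\ge2\rho C_u^N. \label{combined}
\end{align}
Under these conditions, $g\ge\rho$ in (\ref{gM}). Also, $c_1\log^3(1/\eps)<\frac18\log(1+\rho/5)$ and $(1+2\eps)R<C_a^N$. So Theorem \ref{channel} supplies the rates required by Theorem \ref{source}.

The messages of the source code depend on earlier ones, so we pipeline them. Arrange them in $q$ consecutive steps, the last of which is the transmission to the collector node. Call one use of the code of Theorem \ref{channel}, of length $n$, an \emph{epoch}. Take $q'$ epochs and $q'$ source blocks of $n$ realizations each, and let source block $k$ perform step $i$ in epoch $k+i-1$. An epoch contains each step at most once, so the rates suffice. All of its messages are known to their senders when it starts.

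All but at most $q$ source blocks are delivered. The others are reconstructed as zero, which adds at most $qC(0)/q'$ to the distortion. For fixed $q'$, decoding errors add $o(1)$ as $n\to\infty$, because the reconstructions are bounded. The power constraint holds for every value of the codebooks and of the private randomness, so we may fix values at which the expected distortion is at most its average. Letting $n\to\infty$ and then $q'\to\infty$ proves (\ref{combined}).

Now let $\alpha>2$. Choose $c_0$ so that $8c_1c_0^3=\frac12\min(1,\alpha-2)$, and take $\eps=\eps_N$. Then $\rho\le5(N/C_u^N)^{1/2}$, while $\eps_N=(N/C_u^N)^{-o(1)}\to0$. So the second condition in (\ref{combined}) holds for large $N$. Moreover, $\beta_N\rho=O(N^{-(\alpha-2)/2})=O(\eps_N)$, and hence $R=(1-O(\eps_N))C_u^N\ge R_0$. By Lemma \ref{rd}, $D_p(R)\le(1+O(\eps_N))D_p(C_u^N)$, which gives (\ref{up1}).

For $\alpha=2$, choose $8c_1c_0^3=\frac12$ and $\eps=\max(\eps_N,1/C_u^N)$. Increasing $\eps$ preserves the second condition in (\ref{combined}). Now $\beta_N=O(1)$ and $\log\rho=O(\log^3C_u^N)$, so $R/C_u^N=1-O(\eps_N+(\log^3C_u^N)/C_u^N)$. Lemma \ref{rd} gives (\ref{up2}) in the same way. \hfill$\blacksquare$

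\subsection{Proof of Theorem \ref{main}}
(a) By Lemma \ref{rd}, the right side of (\ref{first}) is asymptotic to $D_p(C_u^N)$. If $\log(NP(N))=o(N)$, then (\ref{cutset}) and Theorem \ref{upper} give $D^N\sim D_p(C_u^N)$. Otherwise $C_u^N\ge bN$ along a subsequence, for some $b\in(0,1]$, and Theorem \ref{sampling} excludes (\ref{first}).

(b) The hypothesis gives $2C_u^N=L+o(1)$ and $\eps_NC_u^N\to0$. By (\ref{cutset}) and (\ref{up1}),
\[
\frac1{D^N}=\frac1{D_p(C_u^N)}+O(\eps_NC_u^N)=\frac1{D_p(C_u^N)}+o(1).
\]
Put $y=4\sigma^2T_0/(\pi^2D_p(C_u^N))$. Then (\ref{expansion}) reads
\[
L=y+\log y-\log\frac{8\eta T_0}{\pi}+\frac12-\eta T_0+o(1).
\]
In particular $\log y=\log L+o(1)$, and solving for $y$ gives the claim.

(c) Let $R=R_p(D)$. It is bounded away from zero, and $R=O(1/D)$. By (\ref{cutset}), $h^2NP^N(D)\ge e^{2R}-1$. Fix $\zeta\in(0,1)$, and choose the power so that $C_u^N=R+\zeta$. By Lemma \ref{rd}, $D_p(R+\zeta)\le(1-c\zeta/R)D$ for some constant $c>0$. The hypothesis on $D$ gives $\eps_N=o(1/R)$, so (\ref{up1}) yields $D^N\le D$ for large $N$. Hence
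\[
e^{2R}-1\le h^2NP^N(D)\le e^{2R+2\zeta}-1
\]
for large $N$. Since $\zeta$ is arbitrary and $R$ is bounded away from zero, the first claim follows. If $D\to0$, substituting (\ref{expansion}) gives (\ref{power}). \hfill$\blacksquare$

\end{document}
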